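# Policy Gradient Methods Face Bad Local Minima at Every Model Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for policy gradient methods with function approximation carry an error term that measures how far the policy class is from being closed under policy improvement. This term is commonly expected to vanish as the class grows. We show that no architecture can ensure this. For every universal sequence of totally bounded policy classes, there is one fixed control problem on which all sufficiently large classes trap local search at nearly the worst possible cost. The barrier around the trap does not shrink as the model grows. The problem has two actions, a constant optimal policy and an ideal restart distribution. Bad local minima also occur at infinitely many sizes for generic continuous volume-preserving dynamics, and at all widths for ReLU networks on a linear system with bit noise. In the other direction, universal approximation suffices when transitions have densities, or when a proximal method starts from initial policies that converge as the model grows.

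## 1 Introduction

Policy gradient methods search locally for a policy with small discounted cost $\ell$. Bhandari and Russo (2019) explained why this succeeds in several classical control problems. If the policy class is closed under policy improvement, and the single-period problem solved by policy iteration has no suboptimal stationary points, then $\ell$ has none either. They also showed that containing an optimal policy is not enough.

The classes used in deep reinforcement learning are rarely closed. For these, Theorem 5 of Bhandari and Russo bounds the suboptimality of stationary points by a multiple of the *inherent Bellman error*, the amount by which closure fails. Their Section 8 suggests that this error should be small for expressive networks, kernel methods and state aggregation. It also notes a difficulty: a larger class contains more improvements, but also more policies to be improved. They resolve the difficulty for state aggregation when transitions are Lipschitz in total variation.

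Whether the theory applies to large models therefore depends on the following question. *If the problem is held fixed and the policy class grows until it can approximate every policy, do the bad local minima disappear?*

**Example 1.** The state is a point of $[-1,1]^3$, initially uniform, and the discount factor is $0.9$. The two actions are the quarter turns
$$\sigma_0(y)=(y_1,-y_3,y_2),\qquad \sigma_1(y)=(y_3,y_2,-y_1).\tag{1}$$
Action $0$ is free and action $1$ costs one unit, so it is optimal never to pay. Policies constant on the cells of an $N\times N\times N$ grid form a closed class, because both rotations permute these cells. Now refine the grid to $2N\times 2N\times N$. For **every** $N$, the larger class has a strict local minimum with cost above $1/3$ per period. This policy pays on a checkerboard of cells. Section 4 gives the calculation.

One might blame this particular grid. We show that every architecture has the same defect.

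### 1.1 Our contribution

Theorem 1 is the main result. Take any sequence of totally bounded policy classes that approximates every policy in the limit. There is a single MDP on which every large class contains a region with three properties.

- Its policies pay at least 99% of the time, although paying is never necessary.
- It is surrounded by a cost barrier whose height and width are independent of the model size and the architecture.
- Policy iteration within the class cannot leave it, even if each single-period problem is solved globally.

The third property shows that the failure is not a difficulty in fitting the model. The inherent Bellman error also stays bounded away from zero. The figure 99% can be replaced by any number below 100%.

The proof uses the fact that the two actions can drive infinitely many copies of a small system at once, one at each scale of the state. Costs do not depend on the state, so a trap at a fine scale is as costly as one at a coarse scale. We arrange that any model able to escape one copy can fall into a later one. Hypercontractivity then turns a sign condition on the gradient into a barrier that is uniform over policy classes.

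Theorem 2 shows that the failure is typical among continuous, deterministic, volume-preserving dynamics. Theorem 3 gives explicit linear dynamics for ReLU networks, uniform grids and Lipschitz classes. Theorems 4 and 5 identify two settings in which universal approximation is enough.

### 1.2 Limited scope of this work

The MDP in Theorem 1 depends on the architecture, though not on the model size. Remark 1 shows that this dependence is unavoidable. The barrier constants are small and have not been optimized.

The main results concern the landscape. They do not say that every initialization leads to a trap. Proposition 1 exhibits an algorithm that is trapped from a constant initial policy, while Theorem 5 exhibits one that avoids the traps.

### 1.3 Related literature

**Approximate closure.** Guarantees with a related approximation term appear in Kakade and Langford (2002), Scherrer and Geist (2014), Russo (2020) and Agarwal et al. (2021). Sherman et al. (2025) assume a weaker gradient dominance property. Munos and Szepesvári (2008) use smooth transition kernels to control the corresponding error for value functions, and Theorem 4 is a compactness version of that idea. Wang et al. (2020) and Agazzi and Lu (2021) study wide networks along particular training dynamics.

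**Bad local minima.** Examples were given by Bhandari and Russo (2019), Chen and Agazzi (2021) and DeWeese and Qu (2026). Each uses a particular restricted class, leaving open whether enlarging the class is a cure. Suau et al. (2023) and Shi et al. (2026) describe how a policy can generate data that confirm its own flawed representation. Our finite building block uses that mechanism. To our knowledge, no earlier result gives a fixed problem on which it persists at all sizes of an arbitrary architecture. The lower bounds of Krishnamurthy et al. (2025) and Li (2026) concern sample complexity for specially constructed classes as the horizon grows.

**Techniques.** Diagonalizing against a sequence of models is familiar from pattern recognition (Devroye et al., 1996, Chapter 7). The construction and counting of oscillations in ReLU networks follow Telgarsky (2016). The genericity argument follows the approximation method of Alpern and Prasad (2000).

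## 2 Problem formulation

The state space is $\mathcal S=[0,1]^d$, the initial distribution $\rho$ is Lebesgue measure, and the actions are $0$ and $1$. Costs $g(s,a)$ lie in $[0,1]$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Integrals without a stated measure are taken against $\rho$, and $\|\cdot\|$ is the $L^1(\rho)$ norm.

Write $P_a$ for the transition operator of action $a$. We assume throughout that $\rho P_a\ll\rho$, so null sets can be ignored. A policy is a Borel function $\pi:\mathcal S\to[0,1]$ giving the probability of action $1$. Put
$$P_\pi=(1-\pi)P_0+\pi P_1,\qquad R_\pi=\sum_{t\ge0}\gamma^tP_\pi^t.$$

**Loss function.** Let $J_\pi$ and $Q_\pi$ be the usual cost-to-go functions, and let $\pi^*$ be an optimal policy. The loss is $\ell(\pi)=(1-\gamma)\int J_\pi\in[0,1]$. Let $\eta_\pi\ge1-\gamma$ be the density of the occupancy measure $(1-\gamma)\rho R_\pi$. Define
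$$A_\pi=Q_\pi(\cdot,1)-Q_\pi(\cdot,0),\qquad G_\pi=\eta_\pi A_\pi.$$
Then $|A_\pi|\le H$, and $G_\pi$ is the policy gradient. Bellman's equation gives
$$J_\pi-J_{\pi'}=R_\pi[(\pi-\pi')A_{\pi'}].\tag{2}$$
Integrating, and also exchanging the two policies, gives the performance difference formulas
$$\ell(\pi)-\ell(\pi')=\int\eta_\pi A_{\pi'}(\pi-\pi')=\int\eta_{\pi'}A_\pi(\pi-\pi').\tag{3}$$
For bounded $\phi$, the resolvent identity gives
$$\int(\eta_\pi-\eta_{\pi'})\phi=\gamma\int\eta_{\pi'}(\pi-\pi')\,(P_1-P_0)R_\pi\phi.\tag{4}$$

**The single-period objective.** Up to a term that does not depend on $\pi'$, the weighted policy iteration objective at $\pi$ is
$$\mathcal B(\pi'\mid\pi)=\int G_\pi(\pi'-\pi).$$
Its minimum over all policies is $-\int\eta_\pi E_\pi$, where $E_\pi=\pi A_\pi-\min\{A_\pi,0\}\ge0$ is the error in Bellman's optimality equation. The inherent Bellman error of a class $\Pi$ is
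$$\varepsilon(\Pi)=\sup_{\pi\in\Pi}\Big[\inf_{\pi'\in\Pi}\mathcal B(\pi'\mid\pi)+\int\eta_\pi E_\pi\Big].$$

**Toll problems.** An MDP is a *toll problem* if $g(s,a)=a$ and both actions preserve $\rho$. The optimal policy is then $\pi^*\equiv0$, with loss zero and occupancy measure exactly $\rho$. Thus the distribution mismatch coefficient takes its best possible value, one.

**Definition 1.** A *universal architecture* is a sequence of policy classes $\Pi_n$, each totally bounded in $L^1(\rho)$, such that $\inf_{\pi\in\Pi_n}\|\pi-u\|\to0$ for every policy $u$.

The classes need not be convex or nested. Total boundedness holds for continuously parameterized classes with compact parameter sets. It also holds for classes of finite pseudo-dimension (Haussler, 1992). These include ReLU networks of a given size with logistic output and unrestricted weights (Bartlett et al., 2019).

In particular, listing all network shapes of arbitrary depth and width at least $d+2$, in any order, gives one universal architecture. Networks with one hidden layer are dense. One with $q$ units can be implemented at any depth if the width is at least $q$. It can also be implemented at width $d+2$ if the depth is at least $q$, by adding one term per layer. Only finitely many shapes are left out.

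**Definition 2.** A class $\Pi$ has a *$(c,r,\delta)$-trap* if there are a policy $u$ and a member $\pi^\circ\in\Pi$, with $\|\pi^\circ-u\|<r/2$, such that $U=\{\pi\in\Pi:\|\pi-u\|\le r\}$ satisfies:

1. $\ell(\pi)\ge c$ for all $\pi\in U$.
2. $\ell(\pi)\ge\ell(\pi^\circ)+\delta$ for all $\pi\in U$ with $\|\pi-u\|\ge r/2$.
3. $\mathcal B(\pi'\mid\pi)\ge\mathcal B(\pi^\circ\mid\pi)+\delta$ for all $\pi\in U$ and $\pi'\in\Pi\setminus U$.

By property 2, a method started at $\pi^\circ$ stays in $U$ if its steps have length at most $r/2$ and its loss stays below $\ell(\pi^\circ)+\delta$. This covers gradient and natural gradient flows in any continuous parameterization. By property 3, policy iteration within $\Pi$ also stays in $U$.

If $\Pi$ is continuously parameterized by a compact set, then $\ell$ attains its minimum over the parameters of $U$. By property 2, the minimizing policy is at distance less than $r/2$ from $u$. Its parameter is therefore a local minimum of loss at least $c$.

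## 3 Background on noise and measure-preserving maps

We use three published results. The first is the two-function form of Bonami's inequality (O'Donnell, 2014, Chapters 9 and 10). It extends to infinitely many bits by martingale convergence.

**Lemma 1.** Let $X$ be a sequence of independent fair bits. Obtain $X'$ by flipping each bit independently with probability $p\in(0,1/2)$. Then $\mathbb E[\phi(X)\psi(X')]\le\|\phi\|_{2-2p}\|\psi\|_{2-2p}$. In particular, if $\phi$ and $\psi$ take values in $[0,1]$ and have means at most $x$, then
$$\mathbb E[\phi(X)\psi(X')]\le x^{1+p}.$$

The other two results are needed only for Theorem 2. Let $\mathcal H$ be the set of $\rho$-preserving homeomorphisms of $\mathcal S$. With the uniform topology it is completely metrizable.

**Lemma 2.** Let $d\ge2$ and $\zeta>0$.

(a) (Lax, 1971.) For every $f\in\mathcal H$, some permutation of the cubes of a dyadic grid, acting by translations, is within $\zeta$ of $f$ in essential supremum norm.

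(b) (Alpern and Prasad, 2000, Chapter 6.) Let $T$ be an invertible measure-preserving map with $\operatorname{ess\,sup}|T(s)-s|<\zeta$. There are $h_j\in\mathcal H$ with $\sup|h_j(s)-s|<\zeta$ that converge to $T$ in measure.

## 4 Motivation from a finite problem

We first verify Example 1. Let $y\in\{\pm1\}^3$ be the sign vector of the state's offset from the center of its cube in the $N\times N\times N$ grid. Action $a$ sends $y$ to $\sigma_a(y)$, whatever $N$ is. The refined grid reveals $y_1$ and $y_2$, but not $y_3$.

Let $u$ pay exactly when $y_1y_2=1$, and sort states into the four types below. Action $0$ moves the types as $0\to1\to2\to3\to0$. Action $1$ moves them as $0\to2\to3\to1\to0$.

| Type | $(y_1y_2,\ y_1y_3)$ | Action of $u$ | Next type | Occupancy | Cost of switching once |
|---|---|---|---|---|---|
| 0 | $(+,-)$ | 1 | 2 | 0.333 | $-1+\gamma(J_1-J_2)\approx0.199$ |
| 1 | $(+,+)$ | 1 | 0 | 0.025 | $-1+\gamma(J_2-J_0)\approx-1.631$ |
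| 2 | $(-,+)$ | 0 | 3 | 0.325 | $1$ |
| 3 | $(-,-)$ | 0 | 0 | 0.317 | $1+\gamma(J_1-J_0)\approx1.568$ |

The costs-to-go are $J_0=1/(1-\gamma^3)$, $J_1=1+\gamma J_0$, $J_2=\gamma^2J_0$ and $J_3=\gamma J_0$. The first two occupancies are $(1+\gamma)^2/[4(1+\gamma+\gamma^2)]$ and $(1-\gamma)/4$. The occupancy density is constant on each type.

Every paying cell consists of types 0 and 1 in equal volumes, and
$$0.333\times0.199-0.025\times1.631>0.02.$$
Every other cell consists of types 2 and 3. So $\ell$ has a positive inward derivative in every cell, and $u$ is a strict local minimum. Its loss is about $0.358$.

The policy is correct to pay at type 0, given its own mistake at type 1. That mistake is rarely encountered, and the class cannot correct it separately. We now isolate this structure.

**Definition 3.** A *seed* is a finite MDP with cost $g(z,a)=a$, together with a deterministic policy $\bar u$. Its states are bit strings $z=(o,h)\in Z$, split into visible bits $o$ and hidden bits $h$, and its initial state is uniform. Action $a$ applies a permutation $\sigma_a$ of $Z$ and then flips each bit independently with probability $p\in(0,1/2)$. The policy $\bar u$ depends only on $o$, and we require
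$$\mu:=\min_o\ (1-2\bar u(o))\ \mathbb E_h\big[\bar\eta(o,h)\bar A(o,h)\big]>0.\tag{5}$$
Here $h$ is uniform, $\bar\eta$ is the occupancy density of $\bar u$ relative to the uniform distribution, and $\bar A=A_{\bar u}$. The *cost* of the seed is the loss of $\bar u$.

These quantities are continuous in $p$ at $p=0$. So, for small $p$, the rotations (1) give a seed with $\gamma=0.9$ and cost above $1/3$. A longer cycle gives a nearly maximal cost.

**Lemma 3.** For every $c<1$ there is $\gamma_0(c)<1$ with the following property. For each $\gamma\in[\gamma_0(c),1)$ and all sufficiently small $p$, there is a seed with cost greater than $c$.

The proof is in Appendix A.1.

## 5 General results

### 5.1 Conditions on the dynamics and the policy class

Fix a seed and a toll problem with the same discount factor. The first condition says that the state is unlikely to move from one small set into another.

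**Condition 1 (Expansion).** There is a constant $M$ such that $\int\phi\,P_a\psi\le Mx^{1+p}$ for both actions, whenever $\phi,\psi:\mathcal S\to[0,1]$ have integrals at most $x$.

**Condition 2 (A copy of the seed).** There is a map $z=(o,h):\mathcal S\to Z$, uniformly distributed under $\rho$, such that the policy $u=\bar u\circ o$ has $\eta_u=\bar\eta\circ z$ and $A_u=\bar A\circ z$.

The last condition says that the class can imitate $u$ but cannot see the hidden bits.

**Condition 3 (Resolution $\tau$).** Some $\pi^\circ\in\Pi$ satisfies $\|\pi^\circ-u\|\le\tau$. Moreover, $|\int\pi\,\varphi(z)|\le\tau$ for all $\pi\in\Pi$ and all $\varphi:Z\to[-1,1]$ such that $\mathbb E_h\varphi(o,h)=0$ for every $o$.

### 5.2 Traps at every model size

**Theorem 1.** For every $c<1$ and $\gamma\in[\gamma_0(c),1)$, there are $r,\delta>0$ such that the following holds. For every dimension $d$ and every universal architecture $(\Pi_n)$, there is a toll problem with discount factor $\gamma$ in which, for all sufficiently large $n$,
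$$\Pi_n\text{ has a }(c,r,\delta)\text{-trap}\qquad\text{and}\qquad\varepsilon(\Pi_n)\ge(1-\gamma)c.$$

For compact convex classes, the single-period objective is linear and a local minimum is a stationary point. So, on this problem, gradient dominance in the sense of Sherman et al. (2025) requires an additive error of at least $c-o(1)$.

**Proof of Theorem 1.** We begin by showing that expansion makes the gradient stable near $u$, uniformly over all policies. Put
$$C=|Z|H,\qquad\omega(x)=\sum_{t\ge0}\gamma^t\min\{1,\ 2^tMx^p\}.$$
The function $\omega$ is nondecreasing, and $\omega(x)\to0$ as $x\to0$ by dominated convergence.

**Lemma 4.** Suppose Conditions 1 and 2 hold, $x>0$ and $\|\pi-u\|\le x$. Then every $w:\mathcal S\to[-1,1]$ satisfies
$$\Big|\int\eta_u(A_\pi-A_u)w\Big|\le2C\omega(x)\max\{x,\|w\|\},$$
$$\Big|\int(G_\pi-G_u)w\Big|\le4C\omega(x)\max\{x,\|w\|\}.$$

*Proof.* By scaling $w$ down, we may assume $\|w\|\le x$. Let $\phi,\psi$ be as in Condition 1. Since $P_\pi\le P_0+P_1$, the function $P_\pi^t\psi$ is at most a sum of $2^t$ functions of the form $P_{a_1}\cdots P_{a_t}\psi$. Each takes values in $[0,1]$ and has integral at most $x$. Also $P_aP_\pi^t\psi\le1$. Hence $\int\phi\,P_aP_\pi^t\psi\le\min\{x,2^tMx^{1+p}\}$, and
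$$\int\phi\,(P_0+P_1)R_\pi\psi\le2x\omega(x).\tag{6}$$

By (2), $|A_\pi-A_u|\le H(P_0+P_1)R_\pi|\pi-u|$. Since $\eta_u\le|Z|$, the first claim follows from (6) with $\phi=|w|$ and $\psi=|\pi-u|$. By (4) and (6),
$$\Big|\int(\eta_\pi-\eta_u)A_\pi w\Big|\le C\int|\pi-u|\,(P_0+P_1)R_\pi|w|\le2Cx\omega(x).$$
Adding the two bounds proves the second claim. ∎

**Lemma 5.** Fix $M$ and a seed with cost greater than $c$. There are $r,\delta,\tau>0$, depending only on these data, such that under Conditions 1–3 the class $\Pi$ has a $(c,r,\delta)$-trap and $\varepsilon(\Pi)\ge(1-\gamma)c$.

*Proof.* The loss $\ell(u)=\int\eta_uu$ equals the cost of the seed. Choose $r>0$ with
$$16C\omega(r)\le\mu,\qquad Cr\le(1-\gamma)(\ell(u)-c).$$
Set $\tau=\mu r/(24C)$ and $\delta=\mu r/4$. Since $\mu\le C$, we have $\tau\le r/24$.

Let $\bar G(o)$ be the average of $G_u$ over the hidden bits. The difference $G_u-\bar G$ is a function of $z$, is bounded by $2C$, and has mean zero given $o$. Its integral against $u$ is zero. Its integral against any $\pi\in\Pi$ is at most $2C\tau$ in absolute value. Since $u$ is deterministic, $\pi-u=(1-2u)|\pi-u|$. So (5) gives
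$$\int G_u(\pi-u)\ge\mu\|\pi-u\|-2C\tau\qquad(\pi\in\Pi).\tag{7}$$

*Property 1.* By (3), $|\ell(\pi)-\ell(u)|\le C\|\pi-u\|$. Thus $\ell\ge\ell(u)-Cr\ge c$ on $U$.

*Property 2.* Let $\pi\in\Pi$ satisfy $r/2\le\|\pi-u\|\le r$. By (3), (7) and Lemma 4,
$$\ell(\pi)-\ell(u)=\int\eta_uA_\pi(\pi-u)\ge\frac{\mu r}2-2C\tau-\frac{\mu r}8.$$
Since $\ell(\pi^\circ)\le\ell(u)+C\tau$ and $3C\tau=\mu r/8$, we obtain $\ell(\pi)-\ell(\pi^\circ)\ge\delta$.

*Property 3.* Let $\pi\in U$ and $\pi'\in\Pi\setminus U$. By (7) and Lemma 4,
$$\int G_\pi(\pi'-u)\ge\frac{3\mu r}4-2C\tau,\qquad\int G_\pi(\pi^\circ-u)\le C\tau+\frac{\mu r}4.$$
The difference is at least $3\mu r/8\ge\delta$.

*Inherent Bellman error.* Apply Lemma 4 to $\pi^\circ$ with $x=\tau$. For every $\pi'\in\Pi$,
$$\int G_{\pi^\circ}(\pi'-u)\ge-2C\tau-\frac{\mu\tau}4,\qquad\int G_{\pi^\circ}(\pi^\circ-u)\le C\tau+\frac{\mu\tau}4.$$
So $\mathcal B(\pi'\mid\pi^\circ)\ge-4C\tau$. Comparing $\pi^\circ$ with $\pi^*\equiv0$ in (3) gives $\ell(\pi^\circ)=\int\pi^\circ A_{\pi^\circ}\le\int E_{\pi^\circ}$. Therefore
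$$\varepsilon(\Pi)\ge(1-\gamma)\ell(\pi^\circ)-4C\tau\ge(1-\gamma)\ell(u)-Cr\ge(1-\gamma)c.\qquad∎$$

It remains to construct a problem with infinitely many copies of the seed. List the binary digits of the coordinates of $s$ in interleaved order. Under $\rho$ they are independent fair bits.

A *digit system* is specified by an integer $m\ge0$, two permutations $\lambda_0,\lambda_1$ of $\{0,1\}^m$, and disjoint blocks of positions after the first $m$. The digits in each block are identified with a state of the seed. Action $a$ costs $a$, applies $\lambda_a$ to the first $m$ digits, and applies $\sigma_a$ to every block. Then every digit after the first $m$ is flipped independently with probability $p$.

**Lemma 6.** A digit system is a toll problem. It satisfies Condition 1 with $M=2^m$, and each block satisfies Condition 2.

*Proof.* Every step preserves the uniform law. If $\bar\psi$ is the average of $\psi$ over the first $m$ digits, then $\psi\le2^m\bar\psi$. Applying Lemma 1 to the remaining digits gives Condition 1.

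Fix a block $z$ and follow $u$. The block evolves as the seed does under $\bar u$, so $A_u=\bar A\circ z$. By induction on time, the other digits are uniform and independent of $z$. Indeed, $z$ determines the action, either action preserves their uniform law, and their noise is independent of the noise in $z$. Hence $\eta_u=\bar\eta\circ z$. ∎

We now complete the proof. Take the seed from Lemma 3, with $v$ visible bits. Take $r,\delta,\tau$ from Lemma 5 with $M=1$. We build a digit system with $m=0$.

Divide the even positions into consecutive groups of $v$. Group $k$ supplies the visible bits $o_k$ of block $k$. This already determines the policy $u_k=\bar u\circ o_k$. By universality, there are $n_1<n_2<\cdots$ such that $\Pi_n$ has a member within $\tau$ of $u_k$ whenever $n\ge n_k$.

The union of the classes $\Pi_n$ with $n_k\le n<n_{k+1}$ is totally bounded. Functions of finitely many digits are dense in $L^1$. So there is $m_k$ such that every member of this union is within $\tau$ of a function of the first $m_k$ digits. Choose the hidden positions of block $k$ among the unused odd positions beyond $m_k$.

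A function of the first $m_k$ digits is orthogonal to every $\varphi(z_k)$ that has mean zero over the hidden bits. So $\Pi_n$ satisfies Condition 3 for block $k$ whenever $n_k\le n<n_{k+1}$. Lemmas 5 and 6 now apply for every $n\ge n_1$. ∎

The same construction handles countably many architectures with one MDP. At stage $k$, choose $n_k$ and $m_k$ for the first $k$ architectures together.

**Remark 1 (Order of the quantifiers).** No MDP can defeat every universal architecture. Given an MDP, join a policy $\pi$ to $\pi^*$ by the continuous path
$$\pi_t=\frac{(1-t)\eta_\pi\pi+t\eta_{\pi^*}\pi^*}{(1-t)\eta_\pi+t\eta_{\pi^*}}.$$
This path interpolates the state-action occupancy measures, so $\ell(\pi_t)$ is affine in $t$. Let $\Pi_n$ be the union of these paths for the first $n$ members of a dense sequence of policies. This is a universal architecture with no suboptimal local minima.

### 5.3 Beyond a constructed example: generic deterministic dynamics

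The transitions in Theorem 1 are noisy and discontinuous. Neither feature is needed for bad local minima to recur as the model grows.

**Theorem 2.** Let $d\ge2$, $c<1$ and $\gamma\in[\gamma_0(c),1)$, and fix a universal architecture. For a dense $G_\delta$ set of pairs $(f_0,f_1)\in\mathcal H^2$, the toll problem $s_{t+1}=f_{a_t}(s_t)$ has the following property. For infinitely many $n$, the class $\Pi_n$ satisfies properties 1 and 2 of Definition 2 at level $c$, with some $r_n,\delta_n>0$.

*Proof sketch.* A strict barrier for one class survives small perturbations of the dynamics. Any dynamics can be perturbed slightly to contain a copy of the seed, with digits that the class cannot resolve supplying the noise. Baire's theorem then applies. Appendix A.2 gives the full proof.

## 6 Examples

### ReLU networks, grids and Lipschitz policies

For common architectures, a fixed linear change of coordinates is enough to hide the required bits.

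**Example 2.** Let the state $s$ lie on the torus $[0,1)^3$, let $\gamma=0.9$, and fix an integer $K\ge1$. Put
$$y=(s_1,\ s_2,\ s_3+Ks_1)\bmod1.$$
Action $a$ costs $a$ and replaces $y$ by $\sigma_a(y)\bmod1$, with $\sigma_a$ as in (1). Each binary digit of $y$ is then flipped independently with probability $p$. Apart from this noise, the state is multiplied by an integer matrix modulo one.

**Theorem 3.** There are absolute constants $p,r,\delta>0$ and $K_0$ such that the following classes have a $(1/3,r,\delta)$-trap in Example 2 whenever $D\ge1$ and $K\ge K_04^D$:

(a) ReLU networks with logistic output, $D$ hidden layers and width $W$, for every $W\ge8$;

(b) policies constant on the cells of the uniform $n\times n\times n$ grid, for every sufficiently large $n$;

(c) all $n$-Lipschitz policies, for every sufficiently large $n$.

Each class can represent a checkerboard at nearly its highest frequency, and the corresponding hidden bit oscillates $K$ times faster. The proof is in Appendix B.1.

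### Noisy gradient descent

The traps need not be supplied as initial points. In Example 1, let $\theta\in[0,1]^{4N^3}$ list the probabilities of paying in each cell. Consider
$$\theta_{j+1}=\operatorname{Proj}\big(\theta_j-\alpha_j[\,4N^3\nabla\ell(\theta_j)+\xi_j\,]\big),$$
where the $\xi_j$ are independent standard Gaussian vectors. The factor $4N^3$ keeps gradient and noise on the same scale as $N$ grows.

**Proposition 1.** Fix a constant initial policy and stepsizes $\alpha_j>0$ with $\sum_j\alpha_j^2<\infty$. There is $c_0>0$ such that
$$\mathbb P\Big(\inf_{j\ge1}\ell(\theta_j)\ge c_0\Big)\to1\qquad\text{as }N\to\infty.$$

The proof is in Appendix B.2.

## 7 When universal approximation is enough

We return to general costs and dynamics. The constructions above rely on fine detail that survives a transition, and on bad policies that move to finer scales as the model grows. Removing either feature restores a guarantee.

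We use the following fact. If $\phi_n$ is uniformly bounded and $\|\phi_n\|\to0$, then
$$\|P_a\phi_n\|\to0\qquad\text{and}\qquad\sup_\pi\int\eta_\pi|\phi_n|\to0.\tag{8}$$
This holds because $\rho P_\pi^t\le\rho(P_0+P_1)^t\ll\rho$ for each $t$, and discounting controls large $t$. By (3), $\ell(\pi)-\ell(\pi^*)\le\int\eta_{\pi^*}E_\pi$. Consequently,
$$\|E_{\pi_n}\|\to0\quad\Longrightarrow\quad\ell(\pi_n)\to\ell(\pi^*).\tag{9}$$

**Theorem 4.** Suppose $P(\cdot\mid s,a)\ll\rho$ for every $s$ and $a$. Then $\varepsilon(\Pi_n)\to0$ for every universal architecture. If each $\pi_n\in\Pi_n$ minimizes $\mathcal B(\cdot\mid\pi_n)$ over $\Pi_n$, then $\ell(\pi_n)\to\ell(\pi^*)$.

No smoothness of the densities or costs is needed. For convex classes, the second statement covers all stationary points.

*Proof.* Take any $\pi_n\in\Pi_n$. Every subsequence has a further subsequence on which $J_{\pi_n}$ converges weak-$*$ in $L^\infty(\rho)$. Since transitions have densities, $A_{\pi_n}$ then converges pointwise to some $A$. Choose $\pi_n'\in\Pi_n$ converging to $\mathbf 1\{A<0\}$. The functions $\pi_n'A_{\pi_n}-\min\{A_{\pi_n},0\}$ tend to zero in $L^1$. By (8),
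$$\mathcal B(\pi_n'\mid\pi_n)+\int\eta_{\pi_n}E_{\pi_n}\to0.$$
This proves $\varepsilon(\Pi_n)\to0$. In the second statement, $(1-\gamma)\|E_{\pi_n}\|\le\varepsilon(\Pi_n)$, and (9) applies. ∎

For the second guarantee, fix $\alpha>0$ and define the proximal objective
$$\Phi(\pi'\mid\pi)=\mathcal B(\pi'\mid\pi)+\frac1{2\alpha}\int\eta_\pi(\pi'-\pi)^2.$$
Minimizing it is the Euclidean policy mirror descent step (Xiao, 2022; Sherman et al., 2025).

**Theorem 5.** Take any MDP as in Section 2 and any universal architecture. Let $\pi_{j+1}^n\in\Pi_n$ minimize $\Phi(\cdot\mid\pi_j^n)$ over $\Pi_n$, up to an error that vanishes as $n\to\infty$. If the initial policies $\pi_0^n$ converge in $L^1$, then
$$\lim_{j\to\infty}\lim_{n\to\infty}\ell(\pi_j^n)=\ell(\pi^*).$$

*Proof.* Over all policies, $\Phi(\cdot\mid\pi)$ is minimized by $\Psi\pi=\operatorname{Proj}_{[0,1]}(\pi-\alpha A_\pi)$. By (2) and (8), both $\Psi$ and $\ell$ are continuous in $L^1$. Pointwise strong convexity and Lipschitz continuity give
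$$\frac{1-\gamma}{2\alpha}\|\pi'-\Psi\pi\|^2\le\Phi(\pi'\mid\pi)-\Phi(\Psi\pi\mid\pi)\le\Big(H+\frac1\alpha\Big)\int\eta_\pi|\pi'-\Psi\pi|.$$
Suppose $\pi_j^n\to\pi_j$. Some members of $\Pi_n$ converge to $\Psi\pi_j$, and for them the upper bound vanishes by (8). The lower bound then forces $\pi_{j+1}^n\to\pi_{j+1}:=\Psi\pi_j$. By induction this holds for every $j$.

Compare $\Psi\pi$ pointwise with a move toward the greedy action by the fraction $\min\{1,\alpha E_\pi\}$. This shows $A_\pi(\pi-\Psi\pi)\ge\frac12\min\{E_\pi,\alpha E_\pi^2\}$. By (3),
$$\ell(\pi_j)-\ell(\pi_{j+1})\ge\frac{1-\gamma}2\int\min\{E_{\pi_j},\alpha E_{\pi_j}^2\}.$$
The left side is summable, so $\|E_{\pi_j}\|\to0$. Now apply (9). ∎

The assumption on initialization cannot be dropped. In Theorem 1, take $\alpha\ge1/\delta$ and start at $\pi^\circ$. The proximal term is at most $\delta/2$, so property 3 keeps every iterate in the trap once the optimization error is below $\delta/2$.

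## 8 Conclusion

Approximate closure does not follow from the expressiveness of a policy class. Every universal architecture has a fixed problem on which it keeps nearly worst-case traps at all large sizes. A global guarantee for large policy classes must therefore use something further, such as smoothing by the dynamics or the trajectory of the algorithm. Theorems 4 and 5 give one guarantee of each kind. We leave open whether gradient descent on a wide network, from its standard initialization, can be drawn into these traps.

## Appendix A. Omitted proofs

### A.1 Proof of Lemma 3

Choose $L=2^v\ge4$ with $\lambda:=1-1/L>c$. Let $o\in\{0,\dots,L-1\}$ and $h\in\{0,1,2,3\}$, both written in binary. Set $\bar u(o)=\mathbf 1\{o\ne0\}$.

Write $x_o=(o,0)$, with $x_L=x_0$. Write $e_h=(0,h)$ for $h=1,2,3$. List the other $I=3(L-1)$ states as $q_1,\dots,q_I$. Let $\sigma_1$ fix each $e_h$ and act on the other states as the cycle
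$$x_1\to x_2\to\cdots\to x_L\to q_I\to\cdots\to q_1\to x_1.$$
Let $\sigma_0$ be any permutation extending the injective assignment
$$x_0\mapsto x_1,\qquad x_o\mapsto q_{I+1-o}\quad(1\le o<L),\qquad e_h\mapsto q_h.$$

First take $p=0$, and let $F$ be the transition map under $\bar u$. Every state leads into the cycle $x_1,\dots,x_L$, whose mean cost is $\lambda$. The function
$$b(x_o)=-\frac{o-1}L\quad(1\le o\le L),\qquad b(q_j)=\frac jL,\qquad b(e_h)=\frac hL-\lambda$$
satisfies $b=\bar u-\lambda+b\circ F$. Summing along a trajectory gives
$$J_{\bar u}(z)=\frac\lambda{1-\gamma}+b(z)-(1-\gamma)\sum_{t\ge1}\gamma^{t-1}b(F^tz).$$
As $\gamma\to1$, the last term has a limit that does not depend on $z$. Hence $\bar A(z)\to1+b(\sigma_1z)-b(\sigma_0z)$. Also, the occupancy measure tends to the uniform distribution on the cycle.

Each visible value $o$ has exactly one state on that cycle. At $x_0$, the limit of $(1-2\bar u)\bar A$ is $1+I/L>0$. At $x_o$ with $1\le o<L$, it is
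$$-1+b(q_{I+1-o})-b(x_{o+1})=2-\frac2L>0.$$
So (5) holds and the cost exceeds $c$ for all $\gamma$ close enough to one. For each such $\gamma$, both strict inequalities persist for small $p$. ∎

### A.2 Proof of Theorem 2

**Continuity.** In any toll problem, $\rho P_\pi^t\le2^t\rho$. So (3) gives
$$|\ell(\pi)-\ell(\pi')|\le\sum_{t\ge0}\gamma^t\min\{1,\ 2^t\|\pi-\pi'\|\},\tag{10}$$
a modulus of continuity that does not depend on the dynamics.

Suppose a sequence of pairs of measure-preserving maps converges in measure to another such pair. Their composition operators converge strongly on $L^1$, because continuous functions are dense. Hence $P_\pi^t\pi$ converges in $L^1$ for each $t$ and $\pi$, and so $\ell(\pi)$ converges. By (10), this convergence is uniform on every totally bounded class.

**Open sets.** Let $O_N\subset\mathcal H^2$ consist of the pairs for which, for some $n\ge N$, the class $\Pi_n$ satisfies properties 1 and 2 at some level greater than $c$, with some $r,\delta>0$. The preceding paragraph shows that $O_N$ is open. By Baire's theorem, it remains to show that $O_N$ is dense.

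**Inserting a seed.** Fix $(f_0,f_1)$ and $\zeta>0$. By Lemma 2(a), after passing to a common refinement, there is a dyadic grid with cubes of diameter below $\zeta$ and cube permutations $\lambda_a$ within $\zeta$ of $f_a$. These permutations act on the first $m$ digits for some $m$.

Take a seed from Lemma 3 with $p=2^{-i}$. Choose $c'$ strictly between $c$ and the cost of the seed. Obtain $r,\delta,\tau$ from Lemma 5 with level $c'$ and $M=2^m$.

Place the visible bits of one block after position $m$. Choose $n\ge N$ such that $\Pi_n$ has a member within $\tau$ of $u$. As in Theorem 1, place the hidden bits far enough out for Condition 3 to hold. In the resulting digit system, $\Pi_n$ has a $(c',r,\delta)$-trap.

**Removing the noise.** Let $m'$ exceed all positions in the block. Arrange the digits after position $m'$ as a two-sided sequence $(w_t)_{t\in\mathbb Z}$ of words of length $i(m'-m)$. Multiplying the bits of a word in groups of $i$ gives a vector $\xi(w_t)$ of $m'-m$ independent Bernoulli$(p)$ variables.

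Define $T_a$ by three steps:

1. Apply $\lambda_a$ to the first $m$ digits and $\sigma_a$ to the block.
2. Add $\xi(w_0)$ modulo two to digits $m+1,\dots,m'$.
3. Shift the sequence of words by one place.

Each step is invertible and preserves measure.

Under a policy that depends only on the first $m'$ digits, each period uses a fresh independent word. Such a policy therefore has the same loss under $(T_0,T_1)$ as in the digit system. By total boundedness and (10), the two losses agree uniformly on $\Pi_n$, to any desired accuracy, once $m'$ is large. Fix $m'$ so that the discrepancy is below $\min\{\delta,c'-c\}/4$.

**Restoring continuity.** The points $T_a(s)$ and $\lambda_a(s)$ lie in the same cube, so $\operatorname{ess\,sup}|T_a-f_a|<2\zeta$. Apply Lemma 2(b) to $T_a\circ f_a^{-1}$ and compose with $f_a$. This gives members of $\mathcal H$, uniformly within $2\zeta$ of $f_a$, that converge to $T_a$ in measure. Their losses converge uniformly on $\Pi_n$, so these pairs eventually lie in $O_N$. ∎

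## Appendix B. Example details

### B.1 Proof of Theorem 3

Use the seed given by (1), and take $r,\delta,\tau$ from Lemma 5 with $c=1/3$ and $M=1$.

The function $\chi_k(t)=\operatorname{sign}\sin(2^k\pi t)$ encodes the $k$th binary digit of $t$, and $\chi_k(-t)=-\chi_k(t)$. So in the coordinates $y$, Example 2 is a digit system with blocks
$$z_k=\big(\chi_k(s_1),\ \chi_k(s_2),\ \chi_k(s_3+Ks_1)\big),\qquad k\ge1.$$
The change of coordinates preserves $\rho$, so Conditions 1 and 2 hold. The policy for block $k$ is the checkerboard $u_k=\mathbf 1\{\chi_k(s_1)\chi_k(s_2)=1\}$.

**A variation bound.** Suppose every member of $\Pi$ has total variation at most $V$ along each line in the $s_1$ direction. A test function in Condition 3 has the form $\psi(\chi_k(s_1),\chi_k(s_2))\,\chi_k(s_3+Ks_1)$ with $|\psi|\le1$.

Fix $s_2$ and $s_3$. The product of the policy and $\psi$ has variation at most $V+2^{k+1}$. The primitive of $s_1\mapsto\chi_k(s_3+Ks_1)$ vanishes at $0$ and $1$ and is bounded by $2^{-k}/K$. Integration by parts bounds the integral in Condition 3 by
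$$\frac{2^{-k}V+2}K.\tag{11}$$
For each class we find $k$ such that $u_k$ is approximated within $\tau$ and $2^{-k}V$ is bounded independently of the size.

**ReLU networks.** Along a line, a layer of width $W$ splits each affine piece into at most $W+1$ pieces. The output probability is monotone on each piece. Hence $V\le(W+1)^D$.

Let $q$ be the largest power of two with $q\le W/2$, and define $k\ge1$ by $q^D=2^{k+1}$. Since $W+1\le4q$, we have $2^{-k}V\le2\cdot4^D$.

Let $\Lambda(t)$ be the distance from $t$ to the even integers. On $[0,1]$, the map $t\mapsto\Lambda(qt)$ is a linear combination of $q$ ReLU units. Its $D$-fold iterate is $t\mapsto\Lambda(q^Dt)$. Apply two such networks in parallel to $(s_1+s_2)/2$ and $(s_1-s_2+1)/2$. With width $2q\le W$, this computes
$$\Lambda\big(2^k(s_1+s_2)\big)-\Lambda\big(2^k(s_1-s_2)\big).$$
Now $\cos(\pi t)$ is a decreasing function of $\Lambda(t)$, and $2\sin a\sin b=\cos(a-b)-\cos(a+b)$. So the displayed function has the sign of $\chi_k(s_1)\chi_k(s_2)$. Multiplying it by a large constant and applying the logistic function gives a policy within $\tau$ of $u_k$.

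**Grids and Lipschitz policies.** In both cases $V\le n$. For large $n$, choose $k\ge1$ with $\tau n/4<2^k\le\tau n/2$. A grid policy can match $u_k$ outside the cells cut by its discontinuities. An $n$-Lipschitz policy can match it outside strips of width $1/n$ around them. Either error is at most $2^{k+1}/n\le\tau$, and $2^{-k}V\le4/\tau$.

In all three cases, (11) is at most $\tau$ when $K\ge K_04^D$ for a suitable absolute constant $K_0$. Lemma 5 completes the proof. ∎

### B.2 Proof of Proposition 1

The 24 rotations of the cube permute the $N^3$ coarse cells. A cell is fixed by a nontrivial rotation only if its center lies on one of finitely many axes. So all but $O(N)$ cells belong to orbits of size 24.

Each such orbit is invariant under both actions and has 96 policy parameters. Labeling its cells by rotations identifies it with one fixed problem, whose loss we call $\tilde\ell$. Each orbit contributes $24\tilde\ell/N^3$ to $\ell$. The algorithm therefore runs independent, identically distributed copies of a recursion with gradient $96\nabla\tilde\ell$, which does not depend on $N$.

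By Section 4, there is $b>0$ such that, within sup-norm distance $b$ of the checkerboard vertex, $\tilde\ell>1/3$ and all inward partial derivatives are positive. Consider the event that the first update lands on this vertex and that, in every coordinate, all partial sums of $(\alpha_j\xi_j)_{j\ge1}$ lie in $[-b/2,b/2]$.

This event has some probability $p_0>0$. The first Gaussian step has full support. The later partial sums are independent of it and are distributed as Brownian motions observed at times up to $\sum_j\alpha_j^2<\infty$.

On this event, let $x_j$ be the distance of one coordinate from its value at the vertex. While the iterates remain in the neighborhood,
$$x_1=0,\qquad x_{j+1}\le\max\{0,\ x_j+\zeta_j\},$$
where $\zeta_j$ is that coordinate's noise increment in the inward direction. Hence $x_j$ is at most a difference of two partial sums, which is at most $b$. By induction, the iterates never leave the neighborhood.

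By the law of large numbers, with probability tending to one this event occurs on at least a fraction $0.9p_0$ of the orbits. The proposition follows with $c_0=p_0/4$. ∎
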